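# When is transversality automatic in infinite dimensional linear programming?

Claude

*Autonomous unpublished manuscript*

Romeijn, Smith and Bean proved strong duality for infinite staircase linear programs on the hypothesis that, in some limit of finite horizon dual optima, prices tend to zero. We determine when this hypothesis is redundant. Fix a matrix with bounded entries and block sizes. The hypothesis holds for all feasible, bounded right hand sides and upper bounds and all summable costs if and only if the minimal Farkas certificates of the matrix have bounded imbalance and each row occurs in finitely many of them. For integer constraint data a weaker condition, met by totally unimodular matrices, is sufficient. It is also necessary when the rows come in opposite pairs. No interior point is assumed. As an application, we find an exact criterion for production planning with bounded capacities to have vanishing optimal prices for all summable costs.

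*Key words:* Infinite dimensional linear program, strong duality, transversality, circuit imbalance.

## 1. Introduction

We study the staircase program

$$\text{(P)}\qquad \min \sum_{i=1}^\infty c_i'x_i\quad\text{subject to}\quad A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\quad 0\le x_i\le u_i\quad(i=1,2,\dots),$$

together with

$$\text{(D)}\qquad \max \sum_{i=1}^\infty (b_i'y_i-u_i'z_i)\quad\text{subject to}\quad A_{ii}'y_i+A_{i+1,i}'y_{i+1}-z_i\le c_i,\quad y_i,z_i\ge0\quad(i=1,2,\dots).$$

Here $x_i,z_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^{m_i}$, and the term $A_{10}x_0$ is absent. We write the rows of (P) as $Ax\ge b$. We say that $y$ *vanishes* if $\|y_i\|_\infty\to0$, and we denote by (D$_0$) the restriction of (D) to vanishing $y$.

The main theorem of Romeijn, Smith and Bean (1992, Theorem 4.3) states that (P) and (D) attain a common optimal value under three hypotheses:

(i) $A_{i+1,i}$, $u_i$, $m_i$ and $n_i$ are uniformly bounded;

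(ii) weak duality holds;

(iii) $y$ vanishes in some accumulation point of optimal solutions to the finite horizon duals.

The transversality hypothesis (iii) concerns the unknown solution and not the data. Those authors verify it for one model, production planning with uniformly positive spare capacity.

Romeijn and Smith (1998) treat a larger class of matrices and, under a regularity condition, characterize strong duality by complementary slackness and transversality. These again are conditions on a candidate solution, and transversality remains a hypothesis in recent work such as Lahiri (2026). Ghate (2015) works in sequence spaces chosen so that the relevant series converge and may be interchanged. This avoids the difficulties with interior points described by Martin, Ryan and Stern (2016). Duality results are also known for particular structures, including growth models (Weitzman, 1973), classes of networks (Sharkey and Romeijn, 2008; Ryan and Smith, 2021), and packing and covering programs (Rademacher, Toriello and Vielma, 2016).

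We ask for which matrices (iii) holds for *all* data. The question is in the spirit of Hoffman and Kruskal (1956) on integrality, and of the uniform duality of Duffin, Jeroslow and Karlovitz (1983) for semi-infinite programs. We know of no earlier answer. Infinite totally unimodular systems were studied by Cross, Romeijn and Smith (1998), with integrality of extreme points as the goal.

Like Grinold (1977) and Romeijn, Smith and Bean, we pass to the limit from finite horizons. Our other tools are conformal decomposition (Rockafellar, 1969) and a one-sided version of circuit imbalance. Their use in finite dimensional proximity bounds is well known; see Cook, Gerards, Schrijver and Tardos (1986) and Ekbatani, Natura and Végh (2021). Here we use them to split an optimal price vector into finitely supported pieces, one for each stage, whose sizes are controlled by the costs of the stages.

The following assumptions are in force throughout.

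**Assumption A.** The feasible region $X$ of (P) is nonempty.

**Assumption B.** $\sum_i |c_i|'u_i<\infty$, with absolute values taken entrywise.

**Assumption C.** $\sup_i\||A_{i+1,i}|u_i\|_1<\infty$.

Call $A$ *uniform* if its entries and the numbers $m_i,n_i$ are bounded. Call $(b,c,u)$ *admissible* if $b$ and $u$ are bounded, $\|c\|_1<\infty$, and $X\ne\emptyset$. A uniform matrix with admissible data satisfies (i) and Assumptions A–C.

Section 2 introduces prices and certificates. Section 3 shows that (D$_0$) needs no hypothesis (ii). Section 4 contains a bound on prices for programs with finite feasibility horizons, a primal criterion for constraint systems of bounded imbalance, and our main result, Theorem 4.7. For uniform matrices, that theorem answers the question completely for real data. For integer data it gives a sufficient condition, which we prove necessary only when the rows come in opposite pairs. Section 5 treats production planning.

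## 2. Mathematical preliminaries

Each row $r$ and column $j$ of $A$ belongs to a stage. For a vector $v$, we write $v(r)$ or $v(j)$ for an entry and $v_i$ for the block in stage $i$. The vectors $v_{\le n}$ and $v_{>n}$ keep the indicated stages and are zero elsewhere. The unit vector of row $r$ is $\delta_r$. Limits are entrywise unless stated otherwise.

Let $X(N)$ consist of the $x$ with $0\le x\le u$ that satisfy the rows of the first $N$ stages. These sets are compact and decrease to $X$. Let $C^*$ be the minimum of $c'x$ over $X$, and $C^*(N)$ the minimum of $c_{\le N}'x$ over $X(N)$.

For $0\le x\le u$, put

$$K_j(x)=\{t\in\mathbb R: t(\xi-x(j))\ge0\text{ for all }\xi\in[0,u(j)]\}.$$

This is $\{0\}$, a half line, or $\mathbb R$. We say that $y\ge0$ *prices* a cost $\gamma$ at $x$ if

$$y(r)(Ax-b)(r)=0\ \text{ for all } r,\qquad(\gamma-A'y)(j)\in K_j(x)\ \text{ for all } j.$$

This is complementary slackness, with $z=(A'y-\gamma)^+$. For fixed $x$, such pairs $(\gamma,y)$ form a convex cone. The relation is preserved under limits of $(\gamma,y,x)$, because each condition is closed and involves finitely many entries.

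Finite dimensional duality reads as follows. If $\gamma$ is supported in the first $N$ stages, then $x\in X(N)$ minimizes $\gamma$ over $X(N)$ if and only if some $y$ supported in those stages prices $\gamma$ at $x$. Such a $y$ is optimal for the corresponding finite horizon dual.

For $g$ indexed by the rows, write $\hat g=(g,A'g)$. A nonzero finitely supported $g$ is *elementary* if $\operatorname{supp}\hat g$ is minimal among all such vectors. In that case every finitely supported $v$ with $\operatorname{supp}\hat v\subseteq\operatorname{supp}\hat g$ is a multiple of $g$. A *certificate* is a nonnegative elementary vector. We count certificates up to scaling. If $A$ is integer, every certificate has a *primitive* multiple, whose entries are relatively prime integers.

A vector $v$ *conforms* to $w$ if each nonzero entry of $v$ has the sign of the corresponding entry of $w$. Every vector in a subspace of $\mathbb R^d$ is a sum of support-minimal vectors of that subspace that conform to it (Rockafellar, 1969; Ekbatani, Natura and Végh, 2021, Lemma 2.1). By Carathéodory's theorem the summands may be taken linearly independent. In particular, each finitely supported $y\ge0$ has a *conformal decomposition* $y=\sum_l h^l$ into linearly independent certificates, with each $\hat h^l$ conforming to $\hat y$.

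The *imbalance* of a certificate $h$ is the ratio of the largest to the smallest nonzero entry of $|\hat h|$. We shall use the following notation.

- $\kappa(N)$: the largest imbalance among the finitely many certificates supported in the first $N$ stages.
- $\kappa=\sup_N\kappa(N)$.
- $\Delta\ge1$: for uniform $A$, a bound on all row and column sums of $|A|$.

## 3. Weak duality

Weak duality can fail for (D), as Romeijn, Smith and Bean show by example. The calculation in their Theorem 4.2 shows that it cannot fail for (D$_0$).

**Theorem 3.1.** *Let $x\in X$. At every feasible solution of* (D$_0$) *the objective series converges, possibly to $-\infty$, and its sum is at most $c'x$. A vanishing $y$ belongs to a feasible solution of value $c'x$ if and only if $y$ prices $c$ at $x$.*

**Proof.** For $(y,z)$ feasible in (D), rearranging finite sums gives

$$\sum_{i\le N}c_i'x_i-\sum_{i\le N}(b_i'y_i-u_i'z_i)=S_N+y_{N+1}'A_{N+1,N}x_N,\tag{1}$$

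where

$$S_N=\sum_{i\le N}\big[y_i'(Ax-b)_i+z_i'(u_i-x_i)+(c-A'y+z)_i'x_i\big].$$

All terms of $S_N$ are nonnegative. If $y$ vanishes, the last term of (1) tends to zero by Assumption C. This proves the first claim, with equality exactly when all terms of every $S_N$ are zero. In that case $y$ prices $c$ at $x$. Conversely, if $y$ prices $c$ at $x$, all terms are zero for $z=(A'y-c)^+$. □

From now on, *strong duality* means that (D$_0$) attains the value $C^*$. Equivalently, some vanishing $y$ prices $c$ at some $x\in X$. Then $x$ is optimal, and $y$ prices $c$ at every optimal solution. If (ii) holds, $y$ is optimal for (D) as well, which is the conclusion of the 1992 theorem. Taking limits of finite horizon optimal pairs shows that (iii) implies strong duality.

## 4. Strong duality

We first remove the costs of one stage, using only a small part of a given price vector.

**Lemma 4.1.** *Let $y$ be supported in the first $M$ stages and price $\gamma$ at $x$, and let $n$ be a stage. There are decompositions $y=\bar y+\tilde y$ and $\gamma=\bar\gamma+\tilde\gamma$ such that $\bar y$ prices $\bar\gamma$ and $\tilde y$ prices $\tilde\gamma$ at $x$, both $\bar\gamma$ and $\tilde\gamma$ conform to $\gamma$, and*

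$$\tilde\gamma_n=0,\qquad \|\bar y\|_\infty,\ \|\bar\gamma\|_\infty\le\kappa(M)\|\gamma_n\|_1.$$

**Proof.** Let $y=\sum_lh^l$ be a conformal decomposition. For the columns $j$ of stage $n$ with $(A'y)(j)\neq0$, put

$$\theta_j=\min\{1,|\gamma(j)|/|(A'y)(j)|\}.$$

Let $t_l$ be the largest $\theta_j$ with $(A'h^l)(j)\ne0$, or zero if there is none. Set $\bar y=\sum_l t_lh^l$ and $\tilde y=y-\bar y$. By conformity,

$$\|(\bar y,A'\bar y)\|_\infty\le\kappa(M)\sum_l\sum_j\theta_j|(A'h^l)(j)|=\kappa(M)\sum_j\theta_j|(A'y)(j)|\le\kappa(M)\|\gamma_n\|_1,\tag{2}$$

and for every $j$ in stage $n$,

$$|(A'\bar y)(j)|\ge\min\{|\gamma(j)|,|(A'y)(j)|\}.\tag{3}$$

Both $\bar y$ and $\tilde y$ lie between $0$ and $y$, so they satisfy the row conditions for pricing.

Fix a column $j$, and let $p=(A'\bar y)(j)$ and $q=(A'\tilde y)(j)$. These do not have opposite signs. We treat $p,q\ge0$, the other case being symmetric. We know that $\gamma(j)-p-q\in K_j(x)$. We must split $\gamma(j)$ so that $\bar\gamma(j)-p$ and $\tilde\gamma(j)-q$ both lie in $K_j(x)$.

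If $j$ is in stage $n$, take $\bar\gamma(j)=\gamma(j)$. There is nothing to check when $q=0$. When $q>0$, (3) gives $p\ge|\gamma(j)|$. Hence $\gamma(j)-p-q<0$, so $K_j(x)\supseteq(-\infty,0]$, and both differences are nonpositive.

For other $j$, take $\bar\gamma(j)=\min\{\gamma(j)^+,p\}$. If $\gamma(j)\ge p$, the differences are $0$ and $\gamma(j)-p-q$. If $\gamma(j)<p$, both are nonpositive, and again $K_j(x)\supseteq(-\infty,0]$.

These choices conform to $\gamma$. The bound on $\bar\gamma$ follows from (2) and $\kappa(M)\ge1$. □

**Lemma 4.2.** *Let $\gamma$ be supported in the first $N$ stages, and let $x$ minimize $\gamma$ over $X(N)$. For each $n\le N$, choose $M_n\in[n,N]$ so that $X(M_n)$ and $X(N)$ have the same projection onto the first $n$ stages; $M_n=N$ is always allowed. Then $\gamma=\sum_{n\le N}\gamma^n$, where $\gamma^n$ conforms to $\gamma$, is supported in the first $n$ stages, and is priced at $x$ by a vector $y^n$ supported in the first $M_n$ stages. Moreover,*

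$$\|y^n\|_\infty,\ \|\gamma^n\|_\infty\le\kappa(M_n)\|\gamma_n\|_1.$$

**Proof.** Proceed through $n=N,\dots,1$. Before step $n$, the remaining cost $\eta$ is supported in the first $n$ stages, conforms to $\gamma$, satisfies $|\eta|\le|\gamma|$, and is minimized over $X(N)$ by $x$. Initially $\eta=\gamma$.

By the choice of $M_n$, the point $x$ also minimizes $\eta$ over $X(M_n)$. So a vector supported in the first $M_n$ stages prices $\eta$ at $x$. Apply Lemma 4.1, and set $\gamma^n=\bar\eta$ and $y^n=\bar y$. The remainder $\tilde\eta$ is priced by $\tilde y$, so $x$ minimizes it over $X(N)$. It has the other required properties by Lemma 4.1. □

Call $L(n)\ge n$ a *feasibility horizon* for $n$ if $X(L(n))$ and $X$ have the same projection onto the first $n$ stages. This notion does not involve the costs. The next theorem allows $\kappa=\infty$ and does not require $A$ to be uniform.

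**Theorem 4.3.** *Suppose every $n$ has a feasibility horizon $L(n)$, and*

$$\sum_n\kappa(L(n))\|c_n\|_1<\infty.\tag{4}$$

*Then* (iii) *and strong duality hold, with optimal prices satisfying*

$$\|y_i\|_\infty\le\sum_{n:\,L(n)\ge i}\kappa(L(n))\|c_n\|_1\qquad(i=1,2,\dots).\tag{5}$$

**Proof.** Let $x^N$ minimize $c_{\le N}$ over $X(N)$. Apply Lemma 4.2 with $M_n=\min\{L(n),N\}$. The sum of the resulting price vectors prices $c_{\le N}$ at $x^N$, is optimal for the $N$-stage dual, and satisfies (5). Along a subsequence of horizons, $x^N$ and these sums converge to some $x^*\in X$ and some $y$. Then $y$ prices $c$ at $x^*$ and satisfies (5). By (4), the right side of (5) tends to zero as $i\to\infty$. □

**Remarks.** (a) If $A$ is uniform and integer with $m_i\le\bar m$, Cramer's rule gives $\kappa(N)\le\Delta^{\bar mN}$. So if $L(n)-n$ is bounded, (4) holds whenever $\|c_n\|_1=O(\alpha^n)$ with $\alpha<\Delta^{-\bar m}$.

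(b) Condition (4) is exact in the following example. Take $\rho\ge1$, a summable $c\le0$, and the scalar constraints $-x_1\ge0$, $\rho x_{i-1}-x_i\ge0$, $0\le x_i\le1$. Then $X=\{0\}$ and $L(n)=n$. The certificates are the restrictions of $(\rho^{-i})$ to finite intervals, so $\kappa(n)=\rho^{n-1}$. Pricing requires $y_i\ge|c_i|+\rho y_{i+1}$, and hence $y_1\ge\sum_n\kappa(n)|c_n|$.

Under bounded imbalance, vanishing prices for a finitely supported cost can be replaced by finitely supported ones. This fact underlies most of our necessary conditions.

**Lemma 4.4.** *Let $A$ be uniform, and let a vanishing $y$ price a finitely supported $c$ at $x$. Suppose the certificates supported in $\operatorname{supp}y$ have imbalance at most $\kappa_0<\infty$. Then a finitely supported vector prices $c$ at $x$.*

**Proof.** List the certificates $h^1,h^2,\dots$ for which $\hat h^l$ conforms to $\hat y$. Put $w^0=y$ and $w^l=w^{l-1}-\lambda_lh^l$, where $\lambda_l\ge0$ is as large as possible subject to $\hat w^l$ conforming to $\hat y$. Let $w=\lim w^l$. The entries of $\hat w^l$ do not increase in absolute value, and after step $l$ one entry in $\operatorname{supp}\hat h^l$ is zero. Therefore no certificate $g$ has $\hat g$ conforming to $\hat w$.

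Let $g$ be a term of a conformal decomposition of $w_{\le N}$. If $g_N=0$, then $A'g$ is supported in the first $N-1$ stages, where $A'w_{\le N}=A'w$. Then $\hat g$ would conform to $\hat w$. So $g_N\ne0$, and $\|g\|_\infty\le\kappa_0\|g_N\|_1$. Summing over the terms gives

$$\|w_{\le N}\|_\infty\le\kappa_0\|w_N\|_1\le\kappa_0\|y_N\|_1\to0.$$

Thus $w=0$ and $y=\sum_l\lambda_lh^l$.

The sum of a convergent series in $\mathbb R^d$ lies in the convex cone generated by its terms. Otherwise it would lie on the relative boundary of that cone. A linear functional would then be nonnegative on all terms, positive on one, and zero at the sum, which is impossible.

Let $c$ be supported in the first $n$ stages. By the preceding paragraph, some finite nonnegative combination $\tilde y$ of the $h^l$ agrees with $y$ through stage $n+1$. Then $A'\tilde y=A'y$ through stage $n$. In later stages $c=0$ and $A'\tilde y$ conforms to $A'y$. Since also $\operatorname{supp}\tilde y\subseteq\operatorname{supp}y$, the vector $\tilde y$ prices $c$ at $x$. □

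For a single constraint system we obtain a criterion in purely primal terms.

**Theorem 4.5.** *Let $A$ be uniform with $\kappa<\infty$, and fix $b$ and a bounded $u$. Strong duality holds for every summable $c$ if and only if, for every finitely supported $c$, we have $C^*(N)=C^*$ for all large $N$.*

**Proof.** Necessity follows from Lemma 4.4 and finite dimensional duality.

For sufficiency, let $x^N$ minimize $c_{\le N}$ over $X(N)$, and apply Lemma 4.2 with $M_n=N$. The $n$th cost piece has supremum norm at most $\kappa\|c_n\|_1$, whatever $N$ is. Pass to a subsequence along which $x^N\to x^*\in X$ and, for each $n$, the $n$th piece converges to some $\gamma^n$. Each $\gamma^n$ is finitely supported, conforms to $c$, and is minimized over $X$ by $x^*$. Dominated convergence gives $c=\sum_n\gamma^n$, and conformity gives $\sum_n\|\gamma^n\|_1=\|c\|_1$.

By hypothesis, $x^*$ minimizes $\gamma^n$ over $X(N)$ for some large $N$. Lemma 4.2 then yields a finitely supported $v^n$ that prices $\gamma^n$ at $x^*$, with $\|v^n\|_\infty\le\kappa\|\gamma^n\|_1$. The series $\sum_nv^n$ converges uniformly. Its sum therefore vanishes, and it prices $c$ at $x^*$. □

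We now turn to conditions on the matrix alone.

**(K)** $\kappa<\infty$.

**(F)** Every row lies in the support of only finitely many certificates.

**(I)** $A$ is integer and, for every row $r$, the entry $h(r)$ is bounded over all primitive certificates $h$.

**Lemma 4.6.** *Every $n$ has a feasibility horizon if* (F) *holds, or if* (I) *holds and $b,u$ are integer.*

**Proof.** Let $\xi$ be a choice of the first $n$ stages within their bounds. By Farkas' lemma, $\xi$ extends to $X(N)$ if and only if

$$(A'h)_{\le n}'\,\xi\ \ge\ b'h-u'(A'h)_{>n}^+\tag{6}$$

for all $h\ge0$ supported in the first $N$ stages. Both sides are additive over conformal decompositions, so it suffices to test certificates. By compactness, $\xi$ extends to $X$ if and only if (6) holds for all certificates.

The left side depends only on $h_{\le n+1}$. If $h_{\le n+1}=0$, then (6) holds by Assumption A. Under (F), finitely many inequalities remain. Under (I), take $h$ primitive. There are then finitely many left sides. For each of them, the right sides are integers, bounded above by Assumption A, so one is largest.

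In either case, finitely many of the inequalities imply the rest. Choose $L(n)\ge n$ beyond the supports of their certificates. □

Call $A$ *paired* if the rows of each stage are matched in pairs that are negatives of one another. This is the form (P) takes when every constraint has both a lower and an upper limit, possibly equal. We can now state the main result.

**Theorem 4.7.** *Let $A$ be uniform.*

(a) *Strong duality holds for all admissible data if and only if* (K) *and* (F) *hold.*

(b) *Let $A$ be integer. If* (K) *and* (I) *hold, then strong duality holds for all admissible data with integer $b$ and $u$. If $A$ is paired, the converse is also true.*

*Both statements remain true with hypothesis* (iii) *in place of strong duality.*

**Proof.** Under the stated conditions, Lemma 4.6 provides feasibility horizons, and (K) gives (4). Theorem 4.3 then yields (iii) and strong duality. Necessity for strong duality is proved in the Appendix. It implies necessity for (iii), since (iii) implies strong duality. □

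**Remarks.** (a) By Cramer's rule, (K) and (I) hold for integer matrices with bounded subdeterminants, and in particular for totally unimodular ones. Equations and degenerate solutions are allowed.

(b) Only nonnegative elementary vectors matter. If $A\ge0$ or $A\le0$, the certificates are the unit vectors. Such a uniform integer matrix satisfies (K) and (F), however large its subdeterminants are.

(c) Condition (K) does not imply (I), even for integer $A$. Let $t_1=1$, and let $t_{i+1}=2t_i$ if $t_i<3$ and $t_{i+1}=t_i/3$ otherwise. Give column $i$ the entries $(-2,1)$ or $(-1,3)$, respectively, in rows $i$ and $i+1$. The certificates are the restrictions of $t$ to finite intervals. Since $1\le t_i<6$, (K) holds. The denominators of the $t_i$ are unbounded, so (I) fails at the first row.

## 5. An application to production planning

Let $P_i$ be production, $I_i$ closing inventory with $I_0=0$, and $d_i$ demand in period $i$. With costs $p_i,q_i$ in present value, the model is

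$$\text{(Q)}\qquad\min\sum_i(p_iP_i+q_iI_i)\quad\text{subject to}\quad I_{i-1}+P_i-I_i\ge d_i,\quad0\le P_i\le\bar P_i,\quad0\le I_i\le\bar I_i.$$

Romeijn, Smith and Bean (1992, Theorem 5.3) assume bounded capacities, nonnegative geometrically decaying costs, and $\inf_i(\bar P_i-d_i)>0$. Production planning is also treated by Romeijn and Smith (1998). The exact requirement turns out to depend only on the cumulative shortfalls

$$G_s=\sum_{i\le s}(d_i-\bar P_i).$$

**Theorem 5.1.** *Let* (Q) *be feasible with bounded capacities. Strong duality holds for all summable costs if and only if $\sup_{s\ge n}G_s$ is attained for every $n$. If it is attained at $s=L(n)$, there are optimal prices with*

$$0\le y_i\le\sum_{n:\,L(n)\ge i}(|p_n|+|q_n|).$$

**Proof.** The matrix is totally unimodular, so $\kappa=1$. Put $R_n^N=\max_{n\le s\le N}(G_s-G_n)$. We claim that a plan feasible through period $n$ extends to $X(N)$ if and only if $I_n\ge R_n^N$.

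Necessity follows by adding rows $n+1,\dots,s$. Applied to a feasible plan, it also gives $R_i^N\le\bar I_i$. For sufficiency, take $P_i=\bar P_i$ and $I_i=R_i^N$ for $n<i\le N$, and note that $R_{i-1}^N\ge R_i^N+d_i-\bar P_i$.

If each supremum is attained at $L(n)$, then $R_n^N$ is constant for $N\ge L(n)$. So $L(n)$ is a feasibility horizon, and Theorem 4.3 applies.

If the supremum is not attained for some $n$, take $I_n$ as the objective. Lowering $I_n$ preserves the first $n$ rows, so $C^*(N)=R_n^N$ for $N\ge n$. This sequence is not eventually constant. By Theorem 4.5, strong duality fails for some summable cost. □

The criterion holds if $\bar P_i\ge d_i$ for all large $i$, or if $G_s\to-\infty$. It also holds whenever demands and production capacities are integers, because feasibility gives $G_s\le0$.

The prices need not be summable. Take $d=0$, $\bar P=(2,0,0,\dots)$, $\bar I_i=2$, $p=(1,0,0,\dots)$ and $q_i=-1/(i(i+1))$. The plan with $P_1=1$ and all $I_i=1$ is priced only by $y_i=1/i$.

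## 6. Conclusions

For uniform staircase matrices, the transversality hypothesis of Romeijn, Smith and Bean holds for all admissible data exactly under (K) and (F). For integer constraint data, (K) and (I) suffice, and they are necessary for paired matrices. We have not settled whether they are necessary for unpaired integer matrices. Our negative results concern vanishing prices. They do not rule out optimal solutions of (D) whose prices fail to vanish.

## Appendix

We prove necessity in Theorem 4.7. Throughout, $A$ is uniform.

**Lemma A.1.** *Suppose that, for every $n$, the certificates supported after stage $n$ have unbounded imbalance. Then strong duality fails for some admissible data, with $b$ and $u$ integer if $A$ is integer.*

**Proof.** Choose certificates $h^k$, $k\ge1$, with $\|h^k\|_\infty=1$ and imbalance at least $2^k\Delta$. Take them so far apart that no column meets two of their supports. Then $\hat h^k$ has a nonzero entry of absolute value at most $2^{-k}$.

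Let $J_k$ consist of the columns that meet $\operatorname{supp}h^k$ and have $(A'h^k)(j)=0$. If the small entry belongs to a column, add that column to $J_k$ and put $g^k=h^k$. If it belongs to a row, obtain $g^k$ from $h^k$ by setting that entry to zero. In both cases,

$$\|g^k\|_\infty=1,\qquad\sum_{j\in J_k}|(A'g^k)(j)|\le2^{-k}\Delta.$$

Since $h^k$ is elementary, no nonzero $v$ supported in $\operatorname{supp}g^k$ has $A'v=0$ on $J_k$.

Let $g=\sum_kg^k$ and $J=\bigcup_kJ_k$. Put $c=A'g$ on $J$ and $c=0$ elsewhere, and let all upper bounds be $2$. Set $x^*(j)=1$ on $J$. Off $J$, set $x^*(j)=2$ if $(A'g)(j)>0$, and $x^*(j)=0$ otherwise. Put $b=Ax^*$ on $\operatorname{supp}g$ and $b=Ax^*-1$ elsewhere. These data are admissible.

The finitely supported vector $g^k$ prices the restriction of $c$ to $J_k$ at $x^*$. So $x^*$ minimizes each of these restrictions over $X$, and it is optimal for $c$. Any $y$ that prices $c$ at $x^*$ is supported in $\operatorname{supp}g$ and has $A'y=c$ on $J$. Hence $y=g$, which does not vanish. □

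**Lemma A.2.** *If $h$ is a certificate with $h_{\le n}\ne0$, then $h_{>n}$ is a sum of at most $m_{n+1}$ certificates, each supported after stage $n$ and nonzero in stage $n+1$.*

**Proof.** Let $h_{>n}=\sum_lg^l$ be a conformal decomposition. Suppose a linear combination $g$ of its terms has $g_{n+1}=0$. Then $\hat g$ is supported after stage $n$, where $A'h_{>n}=A'h$. So $\operatorname{supp}\hat g\subsetneq\operatorname{supp}\hat h$, which forces $g=0$. Since the $g^l$ are linearly independent, so are their blocks $g^l_{n+1}$. □

By Lemma A.1, in both proofs below we may fix $n$ and $\kappa_0<\infty$ such that every certificate supported after stage $n$ has imbalance at most $\kappa_0$. Call these certificates, and the rows after stage $n$, *late*.

**Proof of necessity in Theorem 4.7(a).** Suppose each row lies in finitely many late certificates. By Lemma A.2, the other certificates are supported in a fixed finite set of rows, so they are finite in number. Then (K) and (F) hold.

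It remains to disprove strong duality when some row $r$ lies in infinitely many late certificates $h^k$. Scale them so that $h^k(r)=1$. They are bounded by $\kappa_0$, so we may assume $h^k\to h$. There is no nonzero finitely supported $g$ with

$$\operatorname{supp}\hat g\subseteq\operatorname{supp}\hat h,\tag{7}$$

since otherwise $h^k$ would be a multiple of $g$ for all large $k$.

For $j$ in stage $i$, put $u(j)=2^{-i}$. Let $x^*(j)$ equal $u(j)$, $u(j)/2$ or $0$ according as $(A'h)(j)$ is positive, zero or negative. Put $b=Ax^*$ on $\operatorname{supp}h$, put $b=Ax^*-1$ elsewhere, and let $c=-A'\delta_r$. The bounded vector $h-\delta_r$ prices $c$ at $x^*$. For this vector the last term of (1) tends to zero at every $x\in X$, because $u_N\to0$. Hence $x^*$ is optimal.

Any vector pricing $c$ at $x^*$ is supported in $\operatorname{supp}h$, and so on late rows. If strong duality held, Lemma 4.4 would give such a vector $\tilde y$ with finite support. Then $g=\tilde y+\delta_r$ would satisfy (7), a contradiction. □

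**Proof of necessity in Theorem 4.7(b).** Let $A$ be integer and paired.

*Step 1: Reduction.* Suppose a certificate $h$ takes $v$ distinct positive values. Regard these values as unknowns in the equations $(A'h)(j)=0$ that $h$ satisfies. Each equation has integer coefficients of absolute sum at most $\Delta$, and the solution space is a line. By Cramer's rule, the primitive multiple of $h$ has entries at most $\Delta^{v-1}$, so its imbalance is at most $\Delta^v$.

Suppose that, for each row, the late certificates containing it take boundedly many values. By Lemma A.2, the certificates that are not late take boundedly many values too. Then (K) and (I) hold. We may therefore assume that a late row $e_0$ lies in late certificates taking arbitrarily many values. We construct integer data for which strong duality fails.

Let $E$ consist of the late rows and all columns. For $e\in E$, define the linear form $f_e(x)=(Ax)(e)$ if $e$ is a row, and $f_e(x)=x(e)$ if $e$ is a column. Given a space $W$ of forms, a *relation modulo $W$* is a finitely supported $g:E\to\mathbb R$ with $\sum_eg(e)f_e\in W$. A *circuit modulo $W$* is a nonzero relation of minimal support. We omit $W$ when $W=0$.

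Each late certificate $h$ gives the circuit $(h,-A'h)$. Conversely, a circuit either consists of two opposite rows with equal coefficients, or yields a late certificate when each row with a negative coefficient is replaced by its opposite. So the nonzero entries of any circuit have ratios at most $\kappa_0$ in absolute value.

*Step 2: An independent set with many-valued circuits.* We construct disjoint finite sets $B_1,B_2,\dots\subseteq E\setminus\{e_0\}$. Let $W_k$ be the span of the forms indexed by $B_1\cup\dots\cup B_k$, with $W_0=0$. We maintain the property that $e_0$ lies in circuits modulo $W_k$ taking arbitrarily many values.

Given $W=W_{k-1}$, choose a circuit $g$ modulo $W$ with $g(e_0)=1$ and at least $k+2$ nonzero values. Its support $S$ avoids the earlier sets, because their forms lie in $W$. Put $V=W+\operatorname{span}\{f_e:e\in S\}$.

Take another circuit modulo $W$, with support $T\ni e_0$. Its restriction to $T\setminus S$ is a relation modulo $V$. The forms of $T\setminus S$ are independent modulo $W$, so their relations modulo $V$ form a space of dimension at most $|S|$. The restriction is therefore a sum of at most $|S|$ circuits modulo $V$. By choosing the circuit on $T$ with enough values, we can make one summand $w$, with support $U$, take as many values as we wish.

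Extend $w$ to a relation modulo $W$ on $U\cup S$. Its restriction to $S$ is not a multiple of $g$, since the forms of $U$ are independent modulo $W$. After subtracting a multiple of $g$, we thus have $w(p)=0\ne w(e_0)$ for some $p\in S\setminus\{e_0\}$. Put

$$W^p=W+\operatorname{span}\{f_e:e\in S\setminus\{e_0,p\}\}.$$

The restriction of $w$ to $U\cup\{e_0\}$ is a circuit modulo $W^p$. Indeed, any relation on this set modulo $W^p$ is a multiple of $w$ on $U$. Its entry at $e_0$ is then determined, because $f_{e_0}\notin W^p$.

Since $S$ is finite, a single $p$ serves for circuits with arbitrarily many values. Set $p_k=p$ and $B_k=S\setminus\{e_0,p\}$. This completes the induction.

By construction, the forms indexed by $\{e_0\}\cup\bigcup_kB_k$ are independent. The circuit chosen at step $k$ extends to a circuit $g^k$ modulo $0$, supported in $\{e_0,p_k\}\cup B_1\cup\dots\cup B_k$. It has $g^k(e_0)=1$ and $g^k(p_k)\ne0$, and it takes at least $k$ values on $B_k$.

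*Step 3: The dual basis.* Add columns to $\{e_0\}\cup\bigcup_kB_k$ to obtain a set $B$ indexing a basis of the space of finitely supported forms. For $a\in B$, let $x^a$ be the unique sequence with $f_a(x^a)=1$ and $f_e(x^a)=0$ for $e\in B\setminus\{a\}$. Then $x^a(j)$ is the coefficient of $f_a$ in the expansion of $f_j$. For $j\notin B$, this expansion is a circuit. Hence $\|x^a\|_\infty\le\kappa_0$, and for each $j$ only finitely many $x^a(j)$ are nonzero.

Let $\bar n=\max_in_i$. Given $\bar n+1$ elements of $B$, choose a stage $N$ later than all of them. Some nontrivial combination $x$ of the corresponding $x^a$ has $x_N=0$. By the staircase structure, every basis form is zero at $x_{>N}$, so $x_{>N}=0$. Consequently, for the seminorm

$$\|x\|_*=\limsup_i\|x_i\|_\infty,$$

the span of the $x^a$ has dimension at most $\bar n$ modulo null vectors. The bounded family $\{x^a\}$ is therefore totally bounded in this seminorm.

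*Step 4: Infinitely many thresholds.* Starting from $N_0=0$, we choose increasing integers $k_l$ and $N_l$, and elements $a_l,\bar a_l\in B_{k_l}$, with two properties. First, $d^l=x^{a_l}-x^{\bar a_l}$ is zero through stage $N_{l-1}$ and has entries at most $2^{-l}$ in absolute value after stage $N_l$. Second, the numbers

$$\tau_l=\sum_{s\le l}\big(g^{k_l}(a_s)-g^{k_l}(\bar a_s)\big)$$

are distinct.

To make the $l$th choice, take $k_l$ large. Then every $x^a$ with $a\in B_{k_l}$ is zero through stage $N_{l-1}$. By total boundedness, $B_{k_l}$ contains $l$ elements with distinct values of $g^{k_l}$ whose vectors $x^a$ are at mutual distance less than $2^{-l}$ in $\|\cdot\|_*$. Fix one of them as $\bar a_l$. The $l$ choices of $a_l$ give different values of $\tau_l$, so one of these values is new. Finally, take $N_l$ large enough.

The sum $d=\sum_ld^l$ satisfies $\|d\|_\infty\le2\kappa_0+1$. Also $f_{e_0}(d)=0$, and $f_e(d)\in\{0,\pm1\}$ for $e\in B$. Put $x^{(t)}=d+tx^{e_0}$ and $\phi_l=-g^{k_l}(p_{k_l})f_{p_{k_l}}$. Evaluating the relation $g^{k_l}$ at $x^{(t)}$ gives

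$$\phi_l(x^{(t)})=t+\tau_l.$$

In particular, $|\tau_l|\le\kappa_0\Delta\|d\|_\infty$. Pass to a strictly monotone subsequence of the $\tau_l$, with limit $\tau$. Let $\sigma=1$ if it decreases and $\sigma=-1$ if it increases.

*Step 5: The program.* Minimize $\sigma f_{e_0}(x)$ subject to

$$f_e(x)=f_e(d)\quad(e\in B\setminus\{e_0\}),\qquad\sigma\phi_l(x)\ge0\quad(l\text{ in the subsequence}).$$

The equations force $x=x^{(t)}$ for some $t$. The inequalities then say that $\sigma t\ge-\sigma\tau$. So $x^*=x^{(-\tau)}$ is optimal, and none of these inequalities is binding there.

Each inequality is a sign condition on one row or one variable. Since $A$ is paired, all the constraints can be written as integer lower limits on rows and integer bounds on variables. Supply every missing row limit as $-M$ and every missing variable bound as $\pm M$, where $M>\Delta\|x^*\|_\infty$ is an integer. Translating by the vector of lower bounds gives an instance of (P) with admissible data and integer $b,u$.

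Only the equations are binding at the optimum, and they involve only late rows and variable bounds. If strong duality held, Lemma 4.4 would give a finitely supported price vector. This would express $f_{e_0}$ as a finite linear combination of the $f_e$ with $e\in B\setminus\{e_0\}$, contradicting their independence. □

## References

W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* 34 (1986) 251–264.

W.P. Cross, H.E. Romeijn and R.L. Smith, "Approximating extreme points of infinite dimensional convex sets," *Mathematics of Operations Research* 23 (1998) 433–442.

R.J. Duffin, R.G. Jeroslow and L.A. Karlovitz, "Duality in semi-infinite linear programming," in: *Semi-Infinite Programming and Applications* (Springer, Berlin, 1983).

F. Ekbatani, B. Natura and L.A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616 (2021).

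A. Ghate, "Circumventing the Slater conundrum in countably infinite linear programs," *European Journal of Operational Research* 246 (2015) 708–720.

R. Grinold, "Finite horizon approximations of infinite horizon linear programs," *Mathematical Programming* 12 (1977) 1–17.

A.J. Hoffman and J.B. Kruskal, "Integral boundary points of convex polyhedra," in: *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956).

S. Lahiri, "Infinite horizon linear programming with one-dimensional state variable," engrXiv preprint 6208 (2026).

K. Martin, C.T. Ryan and M. Stern, "The Slater conundrum: Duality and pricing in infinite-dimensional optimization," *SIAM Journal on Optimization* 26 (2016) 111–138.

L. Rademacher, A. Toriello and J.P. Vielma, "On packing and covering polyhedra in infinite dimensions," *Operations Research Letters* 44 (2016) 225–230.

R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in: *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, Chapel Hill, NC, 1969).

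H.E. Romeijn and R.L. Smith, "Shadow prices in infinite-dimensional linear programming," *Mathematics of Operations Research* 23 (1998) 239–256.

H.E. Romeijn, R.L. Smith and J.C. Bean, "Duality in infinite dimensional linear programming," *Mathematical Programming* 53 (1992) 79–97.

C.T. Ryan and R.L. Smith, "Dual-based methods for solving infinite-horizon nonstationary deterministic dynamic programs," *Mathematical Programming* 187 (2021) 253–285.

T.C. Sharkey and H.E. Romeijn, "A simplex algorithm for minimum-cost network-flow problems in infinite networks," *Networks* 52 (2008) 14–31.

M.L. Weitzman, "Duality theory for infinite horizon convex models," *Management Science* 19 (1973) 783–789.
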